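# When can contraction be enforced? An exact convex test for systems with sublinear nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems $\dot x=AZ(x)+Bu+d$ with measured state. The dictionary $Z$ consists of the state and of nonlinearities with bounded first and second derivatives and sublinear increments, such as sinusoids, sigmoids and Gaussians. We prove that three properties are equivalent: some causal feedback law has a finite incremental gain from $d$ to $(x,u)$; an explicit convex program is feasible for some value of a scalar parameter; a finite-dimensional controller makes the closed loop contractive in a constant norm, for all plant states and on an invariant set of controller states. The achievable rates coincide. A third-order example shows that the equivalence fails for quadratic norms and for static feedback. For a dictionary that is linearly independent modulo constants, we deduce necessary and sufficient conditions for enforcing contraction from data perturbed by sinusoids of known frequencies. With full-rank data, the test remains exact under matched bounded noise that leaves the input directions certain. Under other bounded noise, the design succeeds if the plant can be made contractive, $B$ has full column rank and the noise is small enough.

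## I. Introduction

For linear systems, direct data-driven control rests on two kinds of results. Convex programs return a controller from the data [2], and converse theorems show that their infeasibility is due to the plant or to the data, rather than to the method [3]. For nonlinear systems, results of the second kind are scarce.

Contraction [4], [5] is a natural objective for which to seek them. A contractive loop forgets its initial condition, entrains to periodic signals and, if it contains an integrator, tracks constant references. Hu, De Persis and Tesi [1] gave data-dependent semidefinite programs (SDPs) that enforce contraction on systems described by a dictionary of functions, and related designs have since been applied to output regulation [6], [7]. The programs of [1] search for a static feedback and a constant quadratic metric. So do model-based state-feedback designs such as [8], and the recent conditions of [9] are sharp for a certificate of this form. When such a program is infeasible, it remains unknown whether another controller would succeed.

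A main obstacle to an answer is integrability. A gain that stabilizes all the linearizations of the plant need not be the Jacobian of a feedback [14]. Control contraction metrics [10] integrate the gain along a path ending on a reference trajectory, which must be known. Dynamic realizations of such tracking laws appear in [11], [12]. Searching directly for an integrable controller and a metric, as in [13], is a nonconvex problem.

*Contribution and related works.* We determine exactly when contraction can be enforced on a system made of a linear part and sublinear nonlinearities. This class contains the manipulator of [1], networks of sinusoidally coupled oscillators and Hopfield networks with sigmoidal activations. It does not contain polynomial systems.

Our main result, Theorem 1, starts from an arbitrary causal state feedback, which may be adaptive, predictive, time-varying or infinite-dimensional. If this feedback has a finite incremental gain with respect to disturbances acting on all the states, then a convex program is feasible. Any solution of the program yields a finite-dimensional, time-invariant controller that makes the closed loop contractive in a weighted $\ell_1$ norm, with no loss of rate. The disturbance is not measured, and no bound on it is needed. Theorems 2–4 and Corollary 2 give the consequences for data-driven design and integral control. To our knowledge, no such characterization was available for this class.

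Several ingredients come from the theory of linear differential inclusions. These are polyhedral certificates and their construction by an Euler step [15], [16], dynamic controllers with one coordinate per vertex [17], and invariance conditions written with support functions [18]. That large additive inputs force a constant metric was observed, for Riemannian metrics, in [19]. The new steps are a converse that does not require differentiability of the feedback, and a nonlinear realization of the polyhedral certificate. The realization uses a chain of copies of the plant. It resembles the paths of [10], [11], but it ends on a nearly linear system driven by the same unknown disturbance, instead of on a reference trajectory.

*Outline.* Section II states the problem and Section III proves the main result. Sections IV and V treat data with sinusoidal disturbances and with bounded noise. Section VI concerns integral control. The Appendix recalls the facts on logarithmic norms that we use.

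*Notation.* $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms, with induced norms $\|\cdot\|$ and $\|\cdot\|_1$. The logarithmic norm associated with a given norm is $\mu$, and $\mu_1$ is that of $|\cdot|_1$. We write $Df$ for a Jacobian, $M^\dagger$ for a pseudoinverse and $\mathbf e_l$ for a coordinate vector.

## II. Set-up and problem formulation

Consider
$$\dot x=f(x)+Bu+d,\qquad f(x)=AZ(x)=\overline Ax+\hat AQ(x),\tag{1}$$
with measured state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and unmeasured disturbance $d\in\mathbb R^n$. The dictionary $Z(x)=(x,Q(x))\in\mathbb R^s$ is known.

**Assumption 1.** $Q$ is of class $C^2$, its first and second derivatives are bounded, and
$$\sup\{|Q(x)-Q(y)|:\ |x-y|\le t\}=o(t)\quad\text{as }t\to\infty .$$

The last requirement holds whenever $Q$ is bounded.

*Dataset.* The matrices $X_1$, $Z_0$, $U_0$ collect $T$ samples of $\dot x$, $Z(x)$, $u$. Combining the two disturbance models of [1], we suppose that
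$$X_1=AZ_0+BU_0+\Phi W+ED_0,\qquad D_0D_0^\top\preceq\Delta\Delta^\top .\tag{2}$$
The known matrix $W$ contains samples of constants and of sinusoids of known frequencies. Their coefficients $\Phi$ are unknown and unrestricted. The matrices $E$ and $\Delta$ are known. A pair $(A,B)$ is *consistent* if it satisfies (2) for some $\Phi$ and $D_0$.

*Problem.* We seek a controller
$$\dot z=g(x,z),\qquad u=k(x,z),\qquad z\in\mathcal Z .\tag{3}$$
Here $\mathcal Z$ is a closed convex set with nonempty interior in a finite-dimensional space, and it must be forward invariant for every continuous signal $x(\cdot)$. The maps $g,k$ are $C^1$, with bounded Jacobians on $\mathbb R^n\times\mathcal Z$. Static feedback is the case of dimension zero.

**Definition 1.** Let $F=(f+Bk,g)$. Controller (3) *enforces contraction with rate* $\alpha>0$ if, for some norm, $\mu(DF)\le-\alpha$ on $\mathbb R^n\times\mathcal Z$. The data are *informative at rate* $c\ge0$ if one controller, one norm and one $\alpha>c$ serve all consistent pairs.

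We compare (3) with a much larger class. Fix $1<p\le\infty$ and $c\ge0$, and let $\|y\|_t$ be the $L^p$ norm of $\tau\mapsto e^{c\tau}y(\tau)$ on $[0,t]$. A *path* is a locally absolutely continuous $x:\mathbb R_{\ge0}\to\mathbb R^n$ with $x(0)=0$ and $\dot x\in L^p_{\rm loc}$. A *feedback law* is any map $\kappa$ from paths to inputs in $L^p_{\rm loc}$ such that $\kappa(x)$ on $[0,t]$ depends only on $x$ on $[0,t]$. Each path solves (1) with $u=\kappa(x)$ for exactly one disturbance, namely $d=\dot x-f(x)-B\kappa(x)$.

**Definition 2.** A feedback law has *incremental gain $\gamma$ at rate $c$* if every $d\in L^p_{\rm loc}$ is the disturbance of some path, and any two paths satisfy
$$\max\{\|x'-x\|_t,\ \|u'-u\|_t\}\le\gamma\|d'-d\|_t\quad\text{for all }t\ge0 .\tag{4}$$

For $c=0$ this is the usual incremental $L^p$ gain.

## III. Control design

In this section the pair $(A,B)$ is given. Sections IV and V replace it with matrices of data.

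### A. A convex program and its necessity

Let $\mathcal J$ be the closed convex hull of $\{Df(x):x\in\mathbb R^n\}$ and let $\mathcal S$ be the unit sphere of $\ker B^\top$. Fix $a\ge1$ with $\|J+cI\|\le a$ on $\mathcal J$. Given $\gamma\ge1$, choose $\lambda_1,\dots,\lambda_L\in\mathcal S$ so that each point of $\mathcal S$ is within distance
$$\epsilon=(8a\gamma)^{-3}$$
of some $\pm\lambda_l$. The program, in the variables $\delta_1,\dots,\delta_L\in\mathbb R^n$, is
$$
\begin{aligned}
&|\delta_l|\le\gamma &&\text{for all }l,\\
&|\lambda_l^\top\delta_j|\le\lambda_l^\top\delta_l &&\text{for all }l,j,\\
&\lambda_l^\top(Df(x)+cI)\,\delta_l\le-1 &&\text{for all }l\text{ and all }x\in\mathbb R^n .
\end{aligned}\tag{5}
$$
It is convex, and it is vacuously feasible if $\ker B^\top=\{0\}$.

**Lemma 1.** *Let $f$ be any $C^1$ map with bounded Jacobian. Suppose that a feedback law has incremental gain $\gamma_0$ at rate $c$. Then there are $\gamma\ge1$ and vectors $\delta(\lambda)$, $\lambda\in\mathcal S$, such that*
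$$|\delta(\lambda)|\le\gamma,\qquad|\lambda^\top\delta(\lambda')|\le\lambda^\top\delta(\lambda),\qquad\lambda^\top(J+cI)\delta(\lambda)\le-1\tag{6}$$
*for all $\lambda,\lambda'\in\mathcal S$ and $J\in\mathcal J$. In particular (5) is feasible. If $p=\infty$, one can take $\gamma=\max\{1,\gamma_0\}$.*

*Proof.* For $\varepsilon>0$ and two paths, put
$$(y,v,w)(t)=\varepsilon^{-1}e^{ct}\,(x'-x,\ u'-u,\ d'-d)(t).$$
Then $y(0)=0$ and
$$\dot y=(\bar J(t)+cI)y+Bv+w,\qquad\bar J=\int_0^1Df(x+r(x'-x))\,dr .\tag{7}$$
Suppose that $w$ has $L^p$ norm at most $1$ on $[0,t]$. Then $y$ and $v$ have norm at most $\gamma_0$, and $\dot y$ has norm at most $C=(a+\|B\|)\gamma_0+1$. Hence $|y|\le\gamma_1$ on $[0,t]$, where $\gamma_1=\gamma_0$ if $p=\infty$ and $\gamma_1^p=p\gamma_0^{p-1}C$ otherwise.

Let $\mathcal R_\varepsilon$ be the set of values $y(t)$ obtained in this way, over all $t$ and all pairs of paths. Let $\mathcal R$ be the set of limits of sequences of points of $\mathcal R_{\varepsilon_j}$ with $\varepsilon_j\to0$. It is compact and contains $0$. It is symmetric because the two paths can be exchanged. For $\lambda\in\mathcal S$, let $\delta(\lambda)$ maximize $\lambda^\top\delta$ on $\mathcal R$. Then $|\delta(\lambda)|\le\gamma_1$ and the second inequality in (6) holds.

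Fix $\lambda\in\mathcal S$, $\bar x\in\mathbb R^n$ and $\sigma,\tau\in(0,1]$. Take $\varepsilon_j\to0$, paths $x_j,x_j'$ and times $t_j$ as above, with $y_j(t_j)\to\delta(\lambda)$. We modify both paths after $t_j$.

First, let $x_j$ move linearly to $\bar x$ in time $1/j$ and stay there. By causality, its disturbance is unchanged on $[0,t_j]$. Next, redefine $d_j'$ after $t_j$ so that $w_j=\sigma\lambda$ there. A corresponding path $x_j'$ exists, and by (4) it is unchanged on $[0,t_j]$.

The norm of $w_j$ on $[0,t_j+\tau]$ is at most $m_\tau$, where $m_\tau=(1+\tau\sigma^p)^{1/p}\le2$ for $p<\infty$ and $m_\tau=1$ for $p=\infty$. The functions $y_j(t_j+\cdot)$ are therefore bounded on $[0,\tau]$ and have the modulus of continuity $2Ct^{1-1/p}$. A subsequence converges uniformly to a function $y$ with
$$y(0)=\delta(\lambda),\qquad y(\tau)/m_\tau\in\mathcal R .$$
Moreover $x_j'-x_j\to0$ uniformly on $[t_j,t_j+\tau]$, so $\bar J_j(t_j+\cdot)\to Df(\bar x)$ boundedly on $(0,\tau]$. Since $\lambda^\top B=0$, equation (7) and the maximality of $\delta(\lambda)$ give
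$$\int_0^\tau\big[\lambda^\top(Df(\bar x)+cI)y(t)+\sigma\big]dt=\lambda^\top(y(\tau)-y(0))\le(m_\tau-1)\gamma_1 .$$

Divide by $\tau$ and let $\tau\to0$, noting that the modulus of continuity does not depend on $\tau$. For $p=\infty$ and $\sigma=1$ we obtain $\lambda^\top(Df(\bar x)+cI)\delta(\lambda)\le-1$. For $p<\infty$ the bound is $-\sigma+\gamma_1\sigma^p/p$. This is at most $-\sigma/2$ for small $\sigma$, and we multiply all the $\delta(\lambda)$ by $2/\sigma$. The inequality extends to $\mathcal J$ by linearity and continuity. ∎

### B. A lifted representation of the linearizations

A solution of (5) determines a polytope that one input assignment contracts for all $J\in\mathcal J$.

**Lemma 2.** *Let $f$ be any $C^1$ map with bounded Jacobian. Suppose that (5) is feasible and put $\beta=1/(32\gamma)$. There are $Y\in\mathbb R^{n\times\ell}$ of full row rank and $V\in\mathbb R^{m\times\ell}$ such that, for every $J\in\mathcal J$, some matrix $H$ satisfies*
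$$JY+BV=YH,\qquad\mu_1(H)\le-c-\beta .\tag{8}$$

*Proof.* Put
$$\sigma=\frac1{2a},\qquad\tau=\frac1{16a^3\gamma^2},\qquad y_l=\delta_l+\sigma\lambda_l,\qquad h(\lambda)=\max_j|\lambda^\top y_j| .$$
Then $|y_l|\le2\gamma$. Fix $J\in\mathcal J$ and write $J_c=J+cI$. By (5), $\lambda_l^\top J_cy_l\le-1/2$. Since $|J_cy_l|\le2a\gamma$,
$$|\sigma\lambda_l+\tau J_cy_l|^2\le\sigma^2-\sigma\tau+\sigma\tau/2\le(\sigma-\tau/4)^2 .$$

Let $\lambda\in\mathcal S$. After changing the sign of a pair $(\lambda_j,\delta_j)$ if necessary, $|\lambda-\lambda_j|\le\epsilon$ for some $j$. Then $\lambda^\top(\delta_l-\delta_j)\le2\gamma\epsilon$ and $\lambda^\top\lambda_j\ge1-\epsilon$. As $3\gamma\epsilon\le\tau/8$ and $h(\lambda)\le2\gamma$,
$$
\begin{aligned}
\lambda^\top(y_l+\tau J_cy_l)&\le\lambda^\top\delta_j+2\gamma\epsilon+\sigma-\tau/4\\
&\le h(\lambda)-\tau/8\ \le\ (1-2\beta\tau)\,h(\lambda).
\end{aligned}\tag{9}
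$$
Since $\lambda_j^\top\delta_j\ge0$, we also have
$$h(\lambda)\ge-\gamma\epsilon+\sigma(1-\epsilon)\ge\sigma/2 .\tag{10}$$

Let $Y_1=[y_1\ \cdots\ y_L]$, and let the columns $O_j$ of $O$ be an orthonormal basis of $\operatorname{im}B$. The function $h$ is the support function of the projection of $\operatorname{conv}\{\pm y_j\}$ onto $\ker B^\top$. Thus (9) gives vectors $w_l,e_l$ with
$$y_l+\tau J_cy_l=Y_1w_l+Oe_l,\qquad|w_l|_1\le1-2\beta\tau .$$
The triangle inequality yields $|e_l|\le5\gamma$.

Set $\eta=5n\gamma/(\beta\tau)$ and $Y=[Y_1\ \ \eta O]$. By (10), $Y$ has full row rank. Set
$$V=[0\ \ -K\eta B^\dagger O],\qquad K=\beta+\eta\max_{J\in\mathcal J}\|Y^\dagger J_cO\|_1 .$$
Neither $Y$ nor $V$ depends on $J$. Define $H_c$ by its columns:
$$H_c\mathbf e_l=\frac{(w_l,\ e_l/\eta)-\mathbf e_l}{\tau}\quad(l\le L),\qquad H_c\mathbf e_{L+j}=\eta Y^\dagger J_cO_j-K\mathbf e_{L+j}.$$
Then $J_cY+BV=YH_c$. Since $|(w_l,e_l/\eta)|_1\le1-\beta\tau$, the column formula for $\mu_1$ gives $\mu_1(H_c)\le-\beta$. Take $H=H_c-cI$. ∎

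### C. A nonlinear realization

The matrices $H$ in (8) need not be the Jacobians of a vector field. We therefore use them only on small increments, where the error is negligible. The controller splits the state into many small increments and one large component with nearly linear dynamics.

**Lemma 3.** *Let Assumption 1 hold and let $Y,V,\beta$ be as in Lemma 2. There is a controller (3) that enforces contraction with rate $c+\beta/2$. The norm is a weighted $\ell_1$ norm in suitable linear coordinates.*

*Proof.* Put $R=Y^\dagger$. Choose $\vartheta>0$ such that $\|RMY\|_1\le\beta/4$ whenever $\|M\|\le2\vartheta$.

*Step 1: a chain of plants.* Let $f_0(x)$ be the average of $f$ over the cube $x+[-t,t]^n$. Then $Df_0(x)\in\mathcal J$. Each column of $Df_0(x)-\overline A$ is an average of increments of $\hat AQ$ over a distance $2t$, divided by $2t$. By Assumption 1, $Df_0\to\overline A$ uniformly as $t\to\infty$. In particular $\overline A\in\mathcal J$.

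Fix $t$ with $\|Df_0-\overline A\|\le\vartheta$. As $f$ is Lipschitz, $b_0=\sup|R(f-f_0)|_1$ is finite. As $Df$ is Lipschitz, there is $r>0$ such that
$$\|Df(x+Yz)-Df(x)\|\le\vartheta\quad\text{for all }x\text{ and }|z|_1\le r .\tag{11}$$
Take an integer $N>2b_0/(\beta r)$ and put
$$f_i=f_0+\tfrac iN(f-f_0),\qquad i=0,\dots,N .$$
Each $f_i$ has Jacobian in $\mathcal J$, satisfies (11) and has bounded second derivatives.

*Step 2: the controller.* Choose finitely many $J_j\in\mathcal J$ and smooth functions $\varphi_j\ge0$, supported within distance $\vartheta$ of $J_j$, that sum to one on $\mathcal J$. Let $H_j$ satisfy (8) for $J_j$, and put $H(J)=\sum_j\varphi_j(J)H_j$. For $J\in\mathcal J$ and $\tilde J=\sum_j\varphi_j(J)J_j$,
$$\mu_1(H(J))\le-c-\beta,\qquad YH(J)=\tilde JY+BV,\qquad\|\tilde J-J\|\le\vartheta .\tag{12}$$
For $z\in\mathbb R^\ell$ and $i=1,\dots,N$, define
$$
\begin{aligned}
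F_0(z)&=(I-RY)H(\overline A)z+R\,[f_0(Yz)+BVz],\\
F_i(x,z)&=(I-RY)H(Df_i(x))z+R\,[f_i(x+Yz)-f_{i-1}(x)+BVz].
\end{aligned}
$$

The controller has states $\zeta\in\ker Y$ and $z_1,\dots,z_N\in\mathbb R^\ell$. From these and the measured $x$, it computes
$$x_N=x,\qquad x_{i-1}=x_i-Yz_i,\qquad z_0=Rx_0+\zeta .$$
Its equations are
$$\dot\zeta=(I-RY)H(\overline A)z_0,\qquad\dot z_i=F_i(x_{i-1},z_i),\qquad u=V\sum_{i=0}^Nz_i .\tag{13}$$
Let $\mathcal Z$ be defined by $|z_i|_1\le r$ for $i=1,\dots,N$. The maps in (13) are $C^1$, with bounded Jacobians on $\mathbb R^n\times\mathcal Z$.

*Step 3: invariance.* By (12), applied with $J=Df_i(x)$,
$$D_zF_i(x,z)=H(Df_i(x))+R\,[Df_i(x+Yz)-\tilde J]\,Y .$$
For $|z|_1\le r$ the bracket has norm at most $2\vartheta$. The same computation with $J=\overline A$ applies to $F_0$ for all $z$. Hence
$$\mu_1(DF_0)\le-c-\tfrac34\beta,\qquad\mu_1(D_zF_i(x,z))\le-c-\tfrac34\beta\quad(|z|_1\le r).\tag{14}$$
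Also $|F_i(x,0)|_1\le b_0/N<\beta r/2$ for every $x$. By (A2), the upper right derivative of $|z_i|_1$ is at most $-\beta r/4$ whenever $|z_i|_1=r$. So $\mathcal Z$ is forward invariant for every signal $x(\cdot)$.

*Step 4: contraction.* Since $Y(I-RY)=0$,
$$Y\dot z_i=f_i(x_i)-f_{i-1}(x_{i-1})+BVz_i,\qquad i=1,\dots,N .$$
Subtract the sum of these equations from (1). The sum telescopes and leaves
$$\dot x_0=f_0(x_0)+BVz_0+d .$$
The map from $(x,\zeta,z_1,\dots,z_N)$ to $(z_0,\dots,z_N)$ is a linear bijection, and $x_i=Y(z_0+\dots+z_i)$. In these coordinates the closed loop is the cascade
$$\dot z_0=F_0(z_0)+Rd,\qquad\dot z_i=F_i\big(Y(z_0+\dots+z_{i-1}),\,z_i\big).$$

Its Jacobian is block lower triangular. On $\mathbb R^n\times\mathcal Z$, the diagonal blocks satisfy (14) and the other blocks have $\ell_1$-induced norm at most some $b$. Choose $\omega\in(0,1)$ with $b\omega/(1-\omega)\le\beta/4$. By (A1), the logarithmic norm of the Jacobian with respect to $\sum_i\omega^i|z_i|_1$ is at most $-c-\beta/2$. ∎

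### D. The main result

**Theorem 1.** *Consider system (1) under Assumption 1. Let $c\ge0$ and $1<p\le\infty$. The following are equivalent.*

*(i) Some feedback law has a finite incremental gain at rate $c$.*

*(ii) Program (5) is feasible for some $\gamma\ge1$.*

*(iii) Some controller (3) enforces contraction with a rate greater than $c$.*

*If (i) holds with $p=\infty$ and gain $\gamma\ge1$, then (5) is feasible with that $\gamma$. Whenever (5) is feasible, controller (13) achieves the rate $c+1/(64\gamma)$.*

*Proof.* Lemma 1 gives (i)⇒(ii), and Lemmas 2 and 3 give (ii)⇒(iii). They also give the last two assertions.

Suppose that (iii) holds with rate $\alpha>c$, and fix $z(0)\in\mathcal Z$. Then (3) defines a feedback law. Closed-loop solutions exist for all time because $F$ is Lipschitz on the invariant set $\mathbb R^n\times\mathcal Z$. By (A2), for some constant $C$,
$$|(x',z')(t)-(x,z)(t)|\le C\int_0^te^{-\alpha(t-\tau)}|d'(\tau)-d(\tau)|\,d\tau .$$
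Young's inequality and the Lipschitz property of $k$ yield (4). ∎

The first two lemmas also give a converse theorem for systems without control, which we use in Example 1.

**Corollary 1.** *Let $f$ be $C^1$ with bounded Jacobian. If $\dot x=f(x)+d$ has a finite incremental gain, then $\sup_{J\in\mathcal J}\mu(J)<0$ for some polyhedral norm.*

*Proof.* Apply Lemmas 1 and 2 with $B=0$ and $c=0$. In the norm $\min\{|z|_1:Yz=x\}$, the identity $JY=YH$ implies $\mu(J)\le\mu_1(H)$. ∎

### E. Discussion

*On program (5).* Infeasibility for a given $\gamma$ proves that no causal feedback has incremental $L^\infty$ gain $\gamma$ at rate $c$.

The constraint over all $x$ is often finite. Suppose that $Q_j(x)=\phi_j(q_j^\top x)$, with linearly independent vectors $q_j$. Let $m_j$ and $M_j$ be the infimum and supremum of $\phi_j'$. The constraint is then exactly
$$\lambda_l^\top(\overline A+cI)\delta_l+\sum_j\max_{\theta\in\{m_j,M_j\}}\theta\,(\lambda_l^\top\hat A\mathbf e_j)(q_j^\top\delta_l)\le-1 .$$
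If only a bound $DQ^\top DQ\preceq R_QR_Q^\top$ is known, as in [1], replacing the sum with $|\hat A^\top\lambda_l|\,|R_Q^\top\delta_l|$ gives a sufficient condition.

*On quadratic metrics.* A controller that enforces contraction on $\mathbb R^n$ in the metric $P^{-1}$ of [1] gives a solution of (6) for $c=0$, with $\delta(\lambda)$ a fixed multiple of $P\lambda/(\lambda^\top P\lambda)^{1/2}$. Program (5) replaces the ellipsoid defined by $P$ with a general symmetric convex set.

*On the size of the design.* One can take $L=O((a\gamma)^{3(n-\operatorname{rank}B-1)})$, so the program grows exponentially with the number of unactuated directions. The order of (13) may be large. The construction preserves the rate, but we do not claim that it preserves the gain. If $\dim\ker B^\top\le1$, then $Y$ can be taken square, and (8) shows that the linear feedback $u=VY^{-1}x$ is enough.

*On Assumption 1.* Sublinearity is used only in Step 1 of Lemma 3. For other $C^1$ dictionaries with bounded Jacobian, (5) remains necessary, but we do not claim sufficiency.

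### F. Comparison with other methods and an example

The next example shows that neither dynamic feedback nor non-Euclidean norms can be dropped from Theorem 1. Its planar part is an oscillator with a varying input direction, of the kind used to compare linear and nonlinear robust control [20], [16].

**Example 1.** For $\rho>0$, consider (1) with undisturbed dynamics
$$\dot x_1=-x_2+x_3,\qquad\dot x_2=x_1+\rho\sin x_3,\qquad\dot x_3=u .\tag{15}$$
Write $\theta=\rho\cos x_3\in[-\rho,\rho]$.

*(a) Contraction can be enforced for every $\rho$.* Let $\lambda=(\cos t,\sin t,0)$ and $\lambda^\perp=(-\sin t,\cos t,0)$, and put
$$\mathcal I=\{t:|\cos t|\ge2\rho|\sin t|\}.$$
Choose a smooth $\pi$-periodic function $h$ with $h'=1$ outside $\mathcal I$, and add a constant so that $h>0$ and $h+h''>0$. Then $h$ is the support function of a symmetric planar convex body, whose boundary point with normal $\lambda$ is $h\lambda+h'\lambda^\perp$. Set
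$$\delta(\lambda)=h\lambda+h'\lambda^\perp+w\,\mathbf e_3,$$
with $w=-C\operatorname{sign}(\cos t)$ on $\mathcal I$ and $w=0$ elsewhere. The first two inequalities in (6) hold for some $\gamma$. Moreover
$$\lambda^\top Df(x)\delta(\lambda)=-h'+w(\cos t+\theta\sin t),$$
which is at most $-1$ if $C$ is large. Theorem 1 applies with $c=0$.

*(b) For $\rho\ge\pi/2$, no controller (3) enforces contraction in a constant quadratic norm.* In particular, the SDP of [1] with $\mathcal X=\mathbb R^3$ is infeasible for every dataset generated by (15).

Suppose that $DF\,P+P\,DF^\top\prec0$ with $P=P^\top\succ0$. Evaluate this form at $(\lambda,0)$ and maximize over $\theta=\pm\rho$. With $q=(P_{31},P_{32},0)$, we obtain for all $t$
$$(P_{11}-P_{22})\sin t\cos t-P_{12}\cos2t+(q^\top\lambda)\cos t+\rho\,|q^\top\lambda|\,|\sin t|<0 .$$
The first two terms have mean zero over $t$. The third has mean at least $-|q|/2$. The fourth has mean at least $\rho|q|/\pi$, because $2\cos(t-\phi)\sin t=\sin(2t-\phi)+\sin\phi$. This is a contradiction.

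*(c) For all large $\rho$, no static $C^1$ feedback $k$ with bounded gradient has a finite incremental gain.* Suppose that $k$ has one. By Corollary 1, the matrices in the closed convex hull of the closed-loop Jacobians have uniformly negative logarithmic norms in a common norm.

Average these Jacobians over large squares in the planes $x_3=0$ and $x_3=\pi$. Since $k(\cdot,0)-k(\cdot,\pi)$ is bounded, the averages of $\partial k/\partial x_1$ and $\partial k/\partial x_2$ have the same limits on the two planes, along a subsequence. The hull therefore contains
$$M(\theta)=\begin{bmatrix}0&-1&1\\1&0&\theta\\K_1&K_2&-b(\theta)\end{bmatrix},\qquad b(\theta)=b_0+b_1\theta,\quad|\theta|\le\rho .$$
The characteristic polynomial
$$\varsigma^3+b\varsigma^2+(1-K_1-\theta K_2)\varsigma+(b-K_2+\theta K_1)$$
must have positive coefficients. Hence
$$\rho|b_1|<b_0,\qquad\rho|K_2|<1+|K_1|,\qquad\rho|K_1|<2b_0+|K_2| .$$
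Write $(K_1-iK_2)/(b_0+i)=\varepsilon e^{i\phi}$. For $\rho>1$ these bounds give $\varepsilon\le\sqrt5/(\rho-1)$. Also $\varepsilon>0$, since otherwise $\pm i$ would be eigenvalues.

Consider $\dot v=M(4\cos2t)v$, with $\rho>4$. Introduce $\eta=e^{i\phi}(v_1+iv_2)$ and $e=v_3/\varepsilon-\operatorname{Re}\eta$. With $\psi=e^{i\phi}(1+i\theta)$,
$$
\begin{aligned}
\dot\eta&=i\eta+\varepsilon\psi\,(\operatorname{Re}\eta+e),\\
\dot e&=-b(\theta)e-b_1\theta\operatorname{Re}\eta-\varepsilon(\operatorname{Re}\psi)(\operatorname{Re}\eta+e).
\end{aligned}
$$
Here $b(\theta)>0$ and $|b_1\theta|\le4b(\theta)/(\rho-4)$. Variation of constants on $[0,\pi]$ gives the following estimates as $\rho\to\infty$, uniformly over the gains.

- If $e(0)=0$ and $|\eta(0)|=1$, then $e=o(1)$ and $\eta(\pi)+\eta(0)=-\frac{\pi\varepsilon}2e^{i\phi}\big(\eta(0)+2i\,\overline{\eta(0)}\big)+o(\varepsilon)$.
- If $e(0)=1$ and $\eta(0)=0$, then $\eta=O(\varepsilon)$ and $e(\pi)=e_*+o(1)$, where $e_*=\exp(-\int_0^\pi b)\in(0,1)$.

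The real-linear map $\eta\mapsto\eta+2i\bar\eta$ has determinant $-3$. The monodromy matrix $\Psi$ thus satisfies
$$\det(I+\Psi)=\varepsilon^2\big(-\tfrac34\pi^2(1+e_*)+o(1)\big)<0 .$$
So $\Psi$ has an eigenvalue less than $-1$, which contradicts contraction in a common norm. □

## IV. Data perturbed by disturbances of known frequencies

Let $\Delta=0$ in (2). We do not assume that the data identify the plant. Let the columns of $G_0$ span $\ker Z_0\cap\ker W$, with $G_0=0$ if this space is trivial.

**Theorem 2.** *Let Assumption 1 hold, let $\Delta=0$, and suppose that the entries of $Z$ and the constant function $1$ are linearly independent. The data are informative at rate $c$ if and only if there is $G$ with*
$$Z_0G=I_s,\qquad WG=0,\tag{16}$$
*and (5) is feasible, for some $\gamma$, with $(A,B)$ replaced by $(X_1G,\ X_1G_0)$. A suitable controller is*
$$u=U_0GZ(x)+U_0G_0v,\tag{17}$$
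*where $v$ is the output of (13) designed for this pair.*

*Proof.* Under (16), every consistent pair satisfies $A+BU_0G=X_1G$ and $BU_0G_0=X_1G_0$. With (17), all consistent systems therefore become
$$\dot x=X_1GZ(x)+X_1G_0v+d .\tag{18}$$
Sufficiency follows from Theorem 1.

Conversely, let (3) and one norm serve all consistent pairs. Put $\mathcal V=\{(Z_0y,U_0y):Wy=0\}$ and take $q\perp\mathcal V$. If $[A\ B]$ is consistent, so is $[A\ B]+\theta q^\top$ for every $\theta\in\mathbb R^n$. This perturbation adds to $DF$ the matrix
$$M=\begin{bmatrix}\theta\\0\end{bmatrix}q^\top D(Z,k),$$
where $D(Z,k)$ is the Jacobian of $(x,z)\mapsto(Z(x),k(x,z))$.

Since $\mu(DF+tM)\le0$ for all real $t$, we have $\mu(\pm M)\le0$. Thus $e^{tM}$ is bounded on $\mathbb R$. For a real matrix of rank at most one, this forces $M=0$. Hence $\operatorname{im}D(Z,k)\subseteq\mathcal V$ on $\mathbb R^n\times\mathcal Z$.

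If $q=(q_1,0)\perp\mathcal V$, it follows that $q_1^\top Z$ is constant, so $q_1=0$. Therefore $\mathcal V$ projects onto $\mathbb R^s$, and (16) has a solution $G$.

The Jacobian of $k-U_0GZ$ then has its range in $\{u:(0,u)\in\mathcal V\}=\operatorname{im}U_0G_0$. Put $\tilde k=(U_0G_0)^\dagger(k-U_0GZ)$. Up to an additive constant, $k=U_0GZ+U_0G_0\tilde k$. Constants do not affect $DF$, so $(g,\tilde k)$ enforces contraction on (18) with a rate greater than $c$. Theorem 1 gives the feasibility of (5). ∎

As in [1], no bound on the amplitudes $\Phi$ is needed.

## V. Contractivity from noisy data

We now allow $\Delta\neq0$ and suppose that there is $G=[G_Z\ G_U]$ with
$$\begin{bmatrix}Z_0\\U_0\end{bmatrix}G=I_{s+m},\qquad WG=0 .\tag{19}$$
Put $[\tilde A\ \tilde B]=X_1G$ and $\tilde f=\tilde AZ$. Every consistent pair has the form
$$[A\ B]=[\tilde A\ \tilde B]-ED_0G .\tag{20}$$

### A. Matched noise

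Program (5) involves only the unactuated directions. It therefore remains exact when the noise acts along actuated ones. Let $\mathcal U=\operatorname{im}\tilde B+\operatorname{im}E$, and consider the condition
$$y^\top\tilde B(G_U^\top G_U)^{-1}\tilde B^\top y>|\Delta^\top E^\top y|^2\quad\text{for all }y\in\mathcal U\setminus\{0\}.\tag{21}$$
It limits the uncertainty on $B$. It does not involve $G_Z$, so the uncertainty on $A$ may be large.

**Theorem 3.** *Let Assumption 1, (19) and (21) hold. The following are equivalent.*

*(i) Some consistent system admits a feedback law with finite incremental gain at rate $c$.*

*(ii) Program (5) is feasible for $(\tilde A,\tilde B)$ and some $\gamma$.*

*(iii) The data are informative at rate $c$.*

*Proof.* Put $\Gamma=(G_U^\top G_U)^{-1}\tilde B^\top$. The left-hand side of (21) equals $|G_U\Gamma y|^2$. By (20) and (21), there is $\sigma>0$ such that
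$$y^\top B\Gamma y\ge|G_U\Gamma y|^2-|\Delta^\top E^\top y|\,|G_U\Gamma y|\ge\sigma|y|^2,\qquad y\in\mathcal U,\tag{22}$$
for every consistent $B$ and for $B=\tilde B$. All these matrices therefore have range $\mathcal U$. Also $\lambda^\top A=\lambda^\top\tilde A$ for $\lambda\perp\mathcal U$. Thus (6) is the same condition for all consistent pairs and for $(\tilde A,\tilde B)$, and Lemma 1 gives (i)⇒(ii). Theorem 1 gives (iii)⇒(i).

Assume (ii). Let $(g,k)$ enforce contraction on $(\tilde A,\tilde B)$, with closed-loop field $\tilde F$, rate $\alpha>c$ and norm $|\cdot|_*$. Let $\Pi$ be the orthogonal projector onto $\mathcal U$. Add a state $q\in\mathcal U$ and apply
$$\dot z=g(x,z),\qquad\dot q=\Pi\tilde f(x)+\tilde Bk(x,z),\qquad u=-K\Gamma e,\qquad e=\Pi x-q .$$
In the coordinates $\chi=(x-e,z)$ and $e$, any consistent closed loop reads
$$
\begin{aligned}
\dot\chi&=\tilde F(\chi+(e,0))+((I-\Pi)d,0),\\
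\dot e&=-KB\Gamma e+\Pi(f-\tilde f)(x)-\tilde Bk(x,z)+\Pi d .
\end{aligned}
$$

The consistent pairs form a bounded set. Hence there is $b$, independent of $K$ and of the pair, that bounds the off-diagonal blocks of the Jacobian and, by (22), is such that the diagonal blocks have logarithmic norms at most $-\alpha$ and $-K\sigma+b$. By (A1), the logarithmic norm for $|\chi|_*+\omega|e|$ is at most
$$\max\{-\alpha+\omega b,\ -K\sigma+b+b/\omega\}.$$
This is less than $-c$ if we take $\omega$ small and then $K$ large. ∎

### B. General noise

Without (21) we do not have an exact condition at every noise level. The design is nevertheless certifiable, and it is complete for small noise. Put $\nu=\|E\Delta\|\,\|G\|$.

**Theorem 4.** *Let Assumption 1 and (19) hold.*

*(a) If (5) is feasible for $(\tilde A,\tilde B)$, controller (13) comes with a number $\nu_*>0$, determined by the design. If $\nu\le\nu_*$, it enforces contraction with rate $c+\beta/4$ on all consistent systems, in a common norm.*

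*(b) Suppose that the system that generated the data satisfies the conditions of Theorem 1 and that its matrix $B$ has full column rank. There are $\gamma$ and $\nu_0>0$, independent of the data, such that whenever $\nu\le\nu_0$, program (5) is feasible for $(\tilde A,\tilde B)$ with this $\gamma$, and the design can be carried out with $\nu_*\ge\nu_0$.*

*Proof.* (a) The invariance of $\mathcal Z$ does not depend on the plant. By (20), the Jacobian of a consistent closed loop differs from the designed one by $\left[\begin{smallmatrix}\Theta\\0\end{smallmatrix}\right]D(Z,k)$, with $\|\Theta\|\le\nu$. In the norm of Lemma 3, this term has induced norm at most $\Lambda\nu$, for a constant $\Lambda$ of the design. Take $\nu_*=\beta/(4\Lambda)$.

(b) Fix a controller that enforces contraction on the true system with a rate greater than $c$. By the estimate in (a), it serves all pairs in a neighborhood of $(A,B)$ with a common norm and a common rate greater than $c$. These pairs thus have a common incremental $L^\infty$ gain $\gamma\ge1$ at rate $c$. By Lemma 1, (5) is feasible for each of them with this $\gamma$.

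Shrink the neighborhood so that $\|\tilde A\|$, $\|\tilde B\|$ and $\|\tilde B^\dagger\|$ are bounded on it, and use a common $a$ and nets of bounded cardinality. The matrices $Y,V,H$ of Lemma 2 are then uniformly bounded, and so is $Y^\dagger$ by (10). In Lemma 3 we can consequently use common values of $\vartheta,t,r,N$, partitions of unity of bounded cardinality with uniformly bounded derivatives, and a common $\omega$. Hence $\Lambda$ is uniformly bounded. Take $\nu_0$ smaller than both the radius of the neighborhood and the resulting lower bound on $\nu_*$. ∎

## VI. Integral control

Add to (1) an output $y=CZ(x)$, a reference $y_{\rm r}$ and the integrator $\dot\xi=y-y_{\rm r}$. The extended system has state $(x,\xi)$, disturbance $(d,-y_{\rm r})$ and
$$f_{\rm e}(x,\xi)=\begin{bmatrix}AZ(x)\\CZ(x)\end{bmatrix},\qquad B_{\rm e}=\begin{bmatrix}B\\0\end{bmatrix}.\tag{23}$$
It has the form (1) and inherits Assumption 1. If $\Delta=0$, (19) holds and $Y_0$ collects the output samples, then $[A\ B]=X_1G$ and $C=Y_0G_Z$. Program (5) for (23) is then expressed through the data.

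**Corollary 2.** *Let Assumption 1 hold.*

*(a) A controller (3) fed by $(x,\xi)$ can enforce contraction on (23) if and only if (5) is feasible for (23), with $c=0$ and some $\gamma$. With such a controller, $y(t)\to y_{\rm r}$ exponentially for all constant $d$ and $y_{\rm r}$, all $(x(0),\xi(0))$ and all $z(0)\in\mathcal Z$.*

*(b) If $\operatorname{rank}B=n$, such a controller exists if and only if every matrix in the closed convex hull $\mathcal C$ of $\{C\,DZ(x):x\in\mathbb R^n\}$ has full row rank.*

*Proof.* (a) The equivalence is Theorem 1. For constant $d$ and $y_{\rm r}$, the closed loop is time-invariant and contractive on a closed convex invariant set. It converges exponentially to an equilibrium, where $\dot\xi=0$ gives $y=y_{\rm r}$.

(b) Here $\ker B_{\rm e}^\top$ consists of the vectors $(0,\lambda)$. If a controller exists, (6) shows that $\lambda^\top M\ne0$ for every unit $\lambda$ and every $M\in\mathcal C$.

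Conversely, suppose that all $M\in\mathcal C$ have full row rank. By compactness, $|M^\top\lambda|\ge\sigma>0$ for all unit $\lambda$ and $M\in\mathcal C$. Let $v$ be the point of least norm in $\{M^\top\lambda:M\in\mathcal C\}$. Then $\lambda^\top Mv\ge|v|^2$ for all $M\in\mathcal C$. The vectors $\delta(\lambda)=(-v/|v|^2,\,0)$ satisfy (6) with $\gamma=\max\{1,1/\sigma\}$. ∎

It is shown in [1] that feasibility of the SDP for integral control forces $C$ to have full row rank. For fully actuated plants, part (b) is the exact form of that requirement.

## VII. Conclusions

For systems with measured state and sublinear nonlinearities, a one-parameter family of convex programs decides whether any causal feedback can achieve a finite incremental gain. When one can, a finite-dimensional controller enforces contraction in a constant norm at no loss of rate. The test carries over exactly to data with sinusoidal disturbances or matched noise under the hypotheses of Theorems 2 and 3, and to general noise when it is small.

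Our results do not give the least controller order or the least incremental gain. They also do not cover contraction on a prescribed bounded region, or give an exact condition for large unmatched noise.

## Appendix

The following facts can be found in [5]. For a given norm, $\mu(M)=\lim_{t\downarrow0}(\|I+tM\|-1)/t$, where $\|\cdot\|$ is the induced norm. The function $\mu$ is convex and positively homogeneous. It satisfies $\mu(M)\le\|M\|$ and $\|e^{tM}\|\le e^{t\mu(M)}$ for $t\ge0$. For the $\ell_1$ norm,
$$\mu_1(M)=\max_j\Big(M_{jj}+\sum_{i\ne j}|M_{ij}|\Big).$$
For a block matrix and a norm $\sum_i\omega_i|z_i|_{(i)}$ with $\omega_i>0$,
$$\mu(M)\le\max_j\Big(\mu_{(j)}(M_{jj})+\sum_{i\ne j}\frac{\omega_i}{\omega_j}\|M_{ij}\|\Big).\tag{A1}$$

If $\dot v=M(t)v+w(t)$, the upper right derivative of the norm of $v$ satisfies
$$D^+|v|\le\mu(M(t))\,|v|+|w(t)| .\tag{A2}$$
This applies to increments of a $C^1$ vector field on a convex set, with $M$ the average of the Jacobian over a segment.

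Finally, suppose that a time-invariant system is forward complete on a closed convex invariant set, on which $\mu(DF)\le-\alpha<0$. Then it has a unique equilibrium in that set, and all solutions in the set converge to it with rate $\alpha$.
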